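# SHARP CONVERGENCE RATES FOR COMPONENT-AVERAGED ROW PROJECTIONS: THE VALUE OF THE INNER SWEEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CARP algorithm of Gordon and Gordon performs Kaczmarz sweeps in parallel on blocks of equations and then averages the shared variables. Its convergence theorem gives no rate. For every consistent linear system and every fixed division into blocks, we determine how many iterations are needed to halve the error from the worst starting point, as a function of the numbers of inner sweeps. The row order and the relaxation parameters may change in every sweep. For parameters in $[\epsilon,2-\epsilon]$, the upper and lower bounds differ by a factor that depends only on $\epsilon$ and on the number of nonzeros per column. The count extends to the consistent convex feasibility problem, and the proof gives error bounds for inconsistent linear systems without cyclic control. We also treat consistent systems in which the $p$ inner sweeps may skip equations, provided each equation receives total relaxation at least 1 in some block. For sparse blocks with independent rows and condition number at most $\kappa$, the worst-case slowdown has exponent $1-\Theta(1/\kappa)$ in $p$.

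**Key words.** block-parallel, component-averaging, convergence rate, convex feasibility problem, inner iterations, row projections, sparse linear systems

**AMS subject classifications.** 65F10, 65F50, 65Y05, 90C25

## 1. Introduction.

Block-parallel solvers for large sparse systems alternate between local computation and communication. In the component-averaged row projections method (CARP) of Gordon and Gordon [8], each processor executes some Kaczmarz sweeps on its own equations. The copies of each shared variable are then replaced by their mean. Inner sweeps require no communication, so it is natural to ask how much they contribute.

The main theorem of [8] states that CARP converges on a consistent system for any positive numbers of inner sweeps and any relaxation parameters in $(\epsilon,2-\epsilon)$. It also gives cyclic convergence on an inconsistent system when the sweeps and the parameters are cyclic. It does not distinguish one inner sweep from a thousand, although the experiments in [8] show that the choice matters.

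In this paper we replace that theorem by a two-sided estimate. We associate with the matrix, the blocks, and the number $p$ of inner sweeps an explicit eigenvalue $\mu(p)$. Suppose that the system is consistent, the parameters lie in $[\epsilon,2-\epsilon]$, and no variable occurs in more than $\nu$ equations of a block. Theorem 1 shows that the number $K$ of iterations needed to halve the error from every starting point, in a diagonally weighted norm, satisfies

$$\frac{\epsilon}{128\,\nu\,\mu(p)}\;\le\;K\;\le\;\left\lceil\frac{16\,\nu^2}{\epsilon\,\mu(p)}\right\rceil .$$

This holds for each individual system. The constants do not depend on its size, its conditioning, the number of processors, or $p$. The lower bound also applies when the number of sweeps varies with mean at most $p$, so varying it can gain at most a constant factor. For independent equations in disjoint blocks, $K$ has order

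$$\frac1{p\,\sigma^2}+\frac1{\mu_\infty},$$

where $\sigma$ is the smallest singular value of the scaled matrix and $\mu_\infty$ is the spectral gap obtained with exact block projections.

Theorem 2 extends the iteration count to convex sets with a common point. Theorems 3 and 4 remove the lower bound on the relaxation parameters, so that equations may be skipped. Additional sweeps can then be harmful. For sparse consistent systems whose blocks have independent rows and condition number at most $\kappa$, where $\kappa\ge3$, the exponent of $p$ in the worst-case slowdown lies between $1-6/\kappa$ and $1-1/(100\kappa)$.

Section 2 reviews earlier results. Section 3 contains the definitions and the convergence theorems. Section 4 constructs the example showing that Theorem 3 is sharp, and section 5 lists some open questions.

## 2. Relation to previous work.

The proof in [8] interprets averaging as a sequence of projections in a superspace and then applies results of Aharoni and Censor [1] and of Eggermont, Herman, and Lent [7]. Our Lemma 1 is the metric form of that interpretation. Blocks of one equation were studied further by Censor et al. [5]. The absence of a rate for CARP was noted by Moorman et al. [12].

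Linear rates for general projection and string-averaging methods are given by Bauschke and Borwein [3] and Bargetz et al. [2]. Such bounds deteriorate as the strings or control windows grow longer. For a single Kaczmarz sweep, Oswald and Zhou [13] and Yu and Diakonikolas [15] obtain much finer bounds from the triangular part of the Gram matrix. We use the same device, and for one block and one sweep their bounds are sharper than ours. Applied to the first inner sweep, it already gives CARP a rate that is independent of $p$. What is new here is the gain from the remaining sweeps, together with the matching lower bound.

In federated optimization, local gradient steps on a quadratic are known to act as one step on a surrogate function; see Charles and Konečný [6]. That calculation uses polynomials in a symmetric matrix, whereas Kaczmarz sweeps are nonsymmetric and do not commute. We instead compare the local trajectory with one of its own points of small residual. This idea is due to Sakai [14], who used it to prove strong convergence of quasi-periodic products of projections.

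For unrestricted orders, Güntürk and Thao [9] prove a contraction whose guaranteed gap is exponentially small in the number of equations; see also Bauschke and Tung [4, Prop. 3.1]. The usual argument for intermittent control [3] loses instead a factor proportional to the window length. Theorems 3 and 4 determine, up to an absolute factor, how much the exponent of that loss can be lowered. The proof of Theorem 3 perturbs a norm in the manner of Meyers's regularity estimate [11]. Its reduction to large relaxation parameters is a convexity argument like that of [4, Cor. 4.4]. For inconsistent systems, boundedness under arbitrary control follows from Meshulam's theorem [10]; our contribution there is an explicit center and radius.

## 3. Mathematical development.

### 3.1. Background and formulation.

Let

$$Ax=b \tag{1}$$

be a real $m\times n$ system whose rows $a^i$ have unit norm and whose columns are nonzero. The equations are covered by fixed blocks $B_1,\dots,B_t$, which may overlap. Let $J_q$ be the set of variables occurring in $B_q$, and let $x_q$ be the restriction of $x$ to $J_q$. We write the equations of $B_q$ as $A_qx_q=b_q$.

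Let $s_j$ be the number of blocks containing the $j$th variable, and put $D=\operatorname{diag}(s_j)$. Errors are measured in the norm

$$\|x\|_D^2=\langle x,Dx\rangle=\sum_q\|x_q\|^2 .$$

The $D$-orthogonal complement of $\ker A$ is $X=\operatorname{range}(D^{-1}A^T)$. We put $\sigma=\min\{\|Av\|: v\in X,\ \|v\|_D=1\}$.

**Definition 1.** *A* sweep *on $B_q$ applies to $y\in\mathbb R^{J_q}$ the step*

$$y\;\leftarrow\;y-\lambda\,(\langle a^i,y\rangle-b_i)\,a^i \tag{2}$$

*once for each $i\in B_q$, in any order. Each step has its own parameter $\lambda$. An equation is* used *if its parameter is nonzero.*

**Algorithm 1 (CARP [8]).**

**Initialization:** Choose $x^0\in\mathbb R^n$.

**Iterative step:**

1. For each $q$, apply $p_{k,q}$ sweeps to $x^k_q$, and call the result $y_q^k$.
2. Set $x_j^{k+1}=s_j^{-1}\sum_{q:\,j\in J_q}(y_q^k)_j$.

Fix $0<\epsilon\le1$.

**Definition 2.** *A sweep is* regular of size $h\in(0,1]$ *if all its parameters lie in $[\epsilon h,(2-\epsilon)h]$. When all sweeps are regular, we fix a size for each. The* effort $\tau_{k,q}$ *is the sum of the sizes of the sweeps on $B_q$ in iteration $k$, and $\tau_k=(\tau_{k,1},\dots,\tau_{k,t})$.*

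Under the hypotheses of [8, Thm. 1] we can take $h=1$, so the effort is the number of inner sweeps. Smaller sizes allow parameters that tend to zero, and an idle processor has effort 0. Inequalities between effort vectors are componentwise.

For a given sweep, list the rows used in their order of use, and let $L$ be the strictly lower triangular part of their Gram matrix. Throughout, $\omega$ is a number such that $1+\|L\|\le\omega$ for all sweeps considered.

If no column of any $A_q$ has more than $\nu$ nonzeros, then $\|A_q\|^2\le\nu$ and **we may take $\omega=\nu$**. Indeed, let $|A_q|$ be the matrix of absolute values. The Cauchy–Schwarz inequality in each column gives $\||A_q|^Tw\|^2\le\nu\|w\|^2$. The symmetric, entrywise nonnegative matrix $|A_q||A_q|^T-I$ therefore has norm at most $\nu-1$, and its entries dominate those of $L$ in absolute value. For a seven-point stencil, $\nu\le7$.

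**Definition 3.** *For $\tau=(\tau_q)\in[0,\infty)^t$, let*

$$F_\tau(x)=\sum_{q=1}^t\min_u\left\{\|u-x_q\|^2+\tau_q\|A_qu-b_q\|^2\right\}. \tag{3}$$

*Let $F^0_\tau$ be the quadratic form obtained when $b=0$, and put*

$$\mu(\tau)=\min\{F_\tau^0(v):v\in X,\ \|v\|_D=1\}. \tag{4}$$

*We write $\mu(p)$ for $\mu(p,\dots,p)$.*

The terms of (3) are Moreau envelopes. With $r_q=A_qx_q-b_q$, the $q$th term equals $\tau_q\langle r_q,(I+\tau_qA_qA_q^T)^{-1}r_q\rangle$. It follows from (3) that $F_\tau(x)$ is nondecreasing and concave in $\tau$. Also $0\le\mu(\tau)\le1$, and $\mu(\tau)>0$ if all $\tau_q$ are positive.

### 3.2. Convergence proofs.

We first account for the merge operation. We then prove a *sweep lemma*, which shows that the progress made within a block is comparable to that block's term in (3). The theorem follows by summing over the blocks.

**Lemma 1.** *All iterates lie in $x^0+X$. With $W_k=\sum_q\|y_q^k-x_q^{k+1}\|^2$, every $z\in\mathbb R^n$ satisfies*

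$$\sum_q\|y_q^k-z_q\|^2=\|x^{k+1}-z\|_D^2+W_k. \tag{5}$$

*Proof.* The vector $D(x^{k+1}-x^k)$ is the sum of the vectors $y_q^k-x_q^k$, extended by zeros. Each of these is a combination of rows of $A$. Identity (5) is, for each variable, the decomposition of a sum of squares about the mean. □

Now consider one block in one iteration, and write $A,b$ for $A_q,b_q$. Let $y^0$ be the starting point and $y^l$ the point after sweep $l$, for $1\le l\le p$. Let $\rho_i^l$ be the residual $\langle a^i,y\rangle-b_i$ just before the step on equation $i$ in sweep $l$, and let $\lambda_i^l$ be the parameter of that step. Put

$$d_i^l=\lambda_i^l\rho_i^l,\qquad E_l=\sum_i\lambda_i^l(2-\lambda_i^l)(\rho_i^l)^2,\qquad E=\sum_lE_l .$$

Expanding the square in (2) and summing over a sweep gives, for every $u$,

$$\|y^{l-1}-u\|^2-\|y^l-u\|^2=E_l-2\langle d^l,Au-b\rangle. \tag{6}$$

On the equations used in sweep $l$, whose Gram matrix is $I+L+L^T$, we also have

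$$Ay^{l-1}-b=\rho^l+Ld^l,\qquad Ay^l-b=\rho^l-d^l-L^Td^l. \tag{7}$$

From now on, $\gamma=\epsilon/(11\omega^2)$.

**Lemma 2 (the sweep lemma).** *Let the sweeps be regular with total effort $\tau$. The block need not be consistent. Put $f(u)=\|Au-b\|^2$ and $\Phi(y)=\min_u\{\|u-y\|^2+\tau f(u)\}$. Then*

$$\gamma\,\Phi(y^0)\le E\le\frac8\epsilon\Phi(y^0),\qquad \|y^p-y^0\|^2\le\frac{14\omega}\epsilon E, \tag{8}$$

*and, for every $z$,*

$$\|y^p-z\|^2\le\|y^0-z\|^2-\frac E2+\frac{32\omega}\epsilon\Phi(z). \tag{9}$$

*Proof.* The case $\tau=0$ is trivial. In a sweep of size $h_l$ we have $\lambda/(2-\lambda)\le2h_l/\epsilon$ and $\lambda(2-\lambda)\ge\epsilon h_l$. Hence $\|d^l\|^2\le2h_lE_l/\epsilon$ and $\epsilon h_l\|\rho^l\|^2\le E_l$. By (7), $\sqrt{f(y^l)}\le(1+2\|L\|)\|\rho^l\|\le2\omega\|\rho^l\|$. Summing over $l$, with Cauchy–Schwarz in the first sum, we get

$$\sum_l\|d^l\|\le\sqrt{2\tau E/\epsilon},\qquad \sum_lh_lf(y^l)\le4\omega^2E/\epsilon. \tag{10}$$

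In particular, (6) gives, for every $u$,

$$\|y^p-u\|^2\le\|y^0-u\|^2-E+2\sqrt{2E\,\tau f(u)/\epsilon}. \tag{11}$$

The last term is at most $E/2+4\tau f(u)/\epsilon$. Taking for $u$ the minimizer in $\Phi(y^0)$ proves $E\le8\Phi(y^0)/\epsilon$.

Next, let $u=y^j$ have the smallest value of $f$ among $y^1,\dots,y^p$. By (10),

$$\tau f(u)\le4\omega^2E/\epsilon,\qquad 2\sqrt{f(u)}\sum_l\|d^l\|\le6\omega E/\epsilon. \tag{12}$$

The sum of (6) over $l\le j$ equals $\|y^0-u\|^2$, and its sum over $l>j$ equals $-\|y^p-u\|^2$. Therefore

$$\|y^0-u\|^2+\|y^p-u\|^2\le E+6\omega E/\epsilon\le7\omega E/\epsilon .$$

The bound on $\|y^p-y^0\|^2$ follows. Using this $u$ in the definition of $\Phi$ gives $\Phi(y^0)\le(7\omega+4\omega^2)E/\epsilon\le E/\gamma$, which completes (8).

Finally, let $u$ be the minimizer in $\Phi(z)$. By (11), (8), and Cauchy–Schwarz,

$$\begin{aligned}
\|y^p-z\|^2-\|y^0-z\|^2&=\|y^p-u\|^2-\|y^0-u\|^2+2\langle y^p-y^0,u-z\rangle\\
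&\le-E+2\sqrt{2E/\epsilon}\,\sqrt{\tau f(u)}+2\sqrt{14\omega E/\epsilon}\,\|u-z\|\\
&\le-E+2\sqrt{16\omega E\,\Phi(z)/\epsilon}.
\end{aligned}$$

The last term is at most $E/2+32\omega\Phi(z)/\epsilon$. □

We return to the full system and let $\mathcal E_k$ be the sum of the quantities $E$ over all blocks in iteration $k$. If (1) is consistent, it has exactly one solution $x^*$ in $x^0+X$, namely the solution closest to $x^0$ in the $D$-norm. Put $e^k=x^k-x^*\in X$. By (5) and (6),

$$\|e^k\|_D^2-\|e^{k+1}\|_D^2=\mathcal E_k+W_k. \tag{13}$$

**Theorem 1.** *Assume that all sweeps are regular.*

(a) *If* (1) *is consistent, every iteration satisfies*

$$\gamma F_{\tau_k}(x^k)\;\le\;\|e^k\|_D^2-\|e^{k+1}\|_D^2\;\le\;\frac{120\,\omega}{\epsilon^2}F_{\tau_k}(x^k).$$

*Consequently,*

$$\|e^K\|_D^2\le\|e^0\|_D^2\prod_{k<K}\bigl(1-\gamma\mu(\tau_k)\bigr).$$

(b) *If* (1) *is consistent, then for every effort vector $\tau$ there is a starting point with $e^0\ne0$ such that, for every $K$, every run with $\tau_0+\dots+\tau_{K-1}\le K\tau$ satisfies*

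$$\|e^K\|_D\ge\left(1-\sqrt{32\,\omega K\mu(\tau)/\epsilon}\right)\|e^0\|_D .$$

(c) *Let $b$ be arbitrary. Suppose that $\tau_k\ge\tau$ for all $k$, where $\mu(\tau)>0$, and let $z$ minimize $F_\tau$ on $x^0+X$. Then*

$$\limsup_{k\to\infty}\|x^k-z\|_D^2\le\frac{704\,\omega^3}{\epsilon^2\mu(\tau)}\,\limsup_{k\to\infty}F_{\tau_k}(z).$$

*If, in addition, the sweeps and their parameters repeat periodically in $k$, then CARP converges cyclically at a linear rate.*

*Proof.* The first inequality in (a) follows from (13) and (8). For the second, take $z=x^k$ in (5). Together with (8), this gives $W_k\le14\omega\mathcal E_k/\epsilon$, and so

$$\mathcal E_k+W_k\le15\omega\mathcal E_k/\epsilon\le120\omega F_{\tau_k}(x^k)/\epsilon^2.$$

The product bound follows from $F_{\tau_k}(x^k)=F^0_{\tau_k}(e^k)\ge\mu(\tau_k)\|e^k\|_D^2$.

For arbitrary $b$ and $z$, summing (9) over the blocks and using (5) and (8) yields

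$$\|x^{k+1}-z\|_D^2\le\|x^k-z\|_D^2-\frac\gamma2F_{\tau_k}(x^k)+\frac{32\omega}\epsilon F_{\tau_k}(z). \tag{14}$$

To prove (b), let $v$ attain the minimum in (4), and start from $x^0=x^*+v$, where $x^*$ is a solution. Sum (14) with $z=x^0$. Since $F_\tau$ is concave and nondecreasing in $\tau$,

$$\|x^K-x^0\|_D^2\le\frac{32\omega}\epsilon\sum_{k<K}F_{\tau_k}(x^0)\le\frac{32\omega}\epsilon KF_\tau(x^0)=\frac{32\omega}\epsilon K\mu(\tau).$$

The triangle inequality gives (b).

In (c), the choice of $z$ gives

$$F_{\tau_k}(x^k)\ge F_\tau(x^k)=F_\tau(z)+F^0_\tau(x^k-z)\ge\mu(\tau)\|x^k-z\|_D^2 .$$

Thus (14) is a recursion with contraction factor $1-\gamma\mu(\tau)/2$, and summing the geometric series gives the bound.

In the periodic case, the difference of two runs in $x^0+X$ is a run in $X$ for the system $Ax=0$. By (a), the map defined by one period is a strict contraction of $x^0+X$. Its iterates converge linearly. All intermediate points are fixed affine functions of these iterates, so they converge linearly too. □

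Under the hypotheses of [8, Thm. 1] we have $\mu(\tau_k)\ge\mu(1)>0$, so (a) and (c) contain both convergence statements of that theorem. With constant effort $\tau$, part (a) shows that $\lceil16\omega^2/(\epsilon\mu(\tau))\rceil$ iterations halve the error. Part (b) shows that $\epsilon/(128\omega\mu(\tau))$ iterations are necessary for the same mean effort. This remains true if the orders, parameters, and efforts are chosen adaptively.

If each block is consistent by itself, then $F_{\tau_k}(z)$ is at most the sum of the squared distances from the $z_q$ to the blocks' solution sets. The bound in (c) is then finite even for unbounded numbers of inner sweeps.

### 3.3. Disjoint blocks of independent equations.

This case includes a nonsingular discretized PDE whose equations are partitioned among subdomains. Let $P_q$ be the orthogonal projection onto the row space of $A_q$, and put

$$\mu_\infty=\min\Bigl\{\sum_q\|P_qv_q\|^2:v\in X,\ \|v\|_D=1\Bigr\}.$$

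This is the spectral gap of the iteration in which each block is solved exactly before averaging.

**Corollary 1.** *If the rows of $A$ are independent and the blocks are disjoint, then for all $p>0$,*

$$\max\left\{\frac1{p\sigma^2},\frac1{\mu_\infty}\right\}\le\frac1{\mu(p)}\le\frac1{p\sigma^2}+\frac1{\mu_\infty}.$$

*Proof.* Put $Y=AD^{-1}A^T$. The map $v\mapsto r=Av$ is a bijection from $X$ onto $\mathbb R^m$, and $\|v\|_D^2=\langle r,Y^{-1}r\rangle$. For a positive definite matrix $S$, it follows that

$$\min_{v\in X,\ \|v\|_D=1}\langle Av,S^{-1}Av\rangle=\|Y^{-1/2}SY^{-1/2}\|^{-1}.$$

Let $G_B$ be block diagonal with blocks $A_qA_q^T$. The choices $S=I/p$, $S=G_B$, and $S=I/p+G_B$ give $p\sigma^2$, $\mu_\infty$, and $\mu(p)$, respectively. The norm of a sum of two positive semidefinite matrices lies between the larger of their norms and the sum of their norms. □

Up to the constants of Theorem 1, inner sweeps therefore reduce the iteration count in proportion to $p$ until $p$ reaches $\mu_\infty/\sigma^2$. Beyond that value they gain at most a constant factor.

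### 3.4. Extension to the convex feasibility problem.

Replace the hyperplanes by closed convex sets $Q_i$ with intersection $Q\ne\emptyset$. Suppose that membership in $Q_i$ depends only on the variables in a set $\Gamma_i$, and that these sets cover all the variables. Put $J_q=\bigcup_{i\in B_q}\Gamma_i$. Let $\nu$ bound the number of sets $\Gamma_i$ in one block that contain the same variable.

Step (2) becomes $y\leftarrow y-\lambda(y-P_{Q_i}y)$. In (3), we replace $\|A_qu-b_q\|^2$ by $f(u)=\sum_{i\in B_q}\operatorname{dist}(u,Q_i)^2$. Let $\Omega\not\subset Q$ be either $\mathbb R^n$ or a closed $D$-ball centered at a point of $Q$, and define

$$\mu(\tau)=\inf_{x\in\Omega\setminus Q}\frac{F_\tau(x)}{\operatorname{dist}_D(x,Q)^2}\in[0,1].$$

**Theorem 2.** *Let all sweeps be regular, let $x^0\in\Omega$, and put $\gamma=\epsilon/(11\nu^2)$. Then*

$$\operatorname{dist}_D(x^K,Q)^2\le\operatorname{dist}_D(x^0,Q)^2\prod_{k<K}\bigl(1+\gamma\mu(\tau_k)\bigr)^{-1}. \tag{15}$$

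*If $\sum_k\mu(\tau_k)=\infty$, the iterates converge to a point of $Q$. If $\tau_k=\tau$ for all $k$, the least number $K$ of iterations that halves the distance to $Q$ for every $x^0\in\Omega$ satisfies*

$$\frac{\epsilon^2}{576\,\nu^2\mu(\tau)}\le K\le\left\lceil\frac{17\,\nu^2}{\epsilon\,\mu(\tau)}\right\rceil .$$

*In particular, no such $K$ exists when $\mu(\tau)=0$.*

*Proof.* Within a block, let $\rho_i^l=\|y-P_{Q_i}y\|$ just before the step, and define $d^l$, $E_l$, and $\Phi$ as before. The variational inequality for projections gives

$$\langle y-P_{Q_i}y,\,y-u\rangle\ge(\rho_i^l)^2-\rho_i^l\operatorname{dist}(u,Q_i).$$

Hence the left side of (6) is at least $E_l-2\|d^l\|\sqrt{f(u)}$.

Just after step $i$, the distance to $Q_i$ is at most $\rho_i^l$. Let $\zeta_i$ be the norm of the change in the variables of $\Gamma_i$ during the rest of the sweep. A given variable contributes to at most $\nu-1$ of the $\zeta_i$, each time through at most $\nu-1$ steps. By Cauchy–Schwarz, $\|\zeta\|\le(\nu-1)\|d^l\|$. Therefore $\sqrt{f(y^l)}\le\|\rho^l\|+\|\zeta\|\le2\nu\|\rho^l\|$, and (10)–(12) hold with $\omega=\nu$.

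Take $u=y^j$ as in (12). We now have only one direction of (6), which gives $\|y^p-u\|^2\le6\nu E/\epsilon$. Thus $\Phi(y^p)\le10\nu^2E/\epsilon$. The function $\sqrt\Phi$ is 1-Lipschitz, being an infimum of 1-Lipschitz functions. Summing over the blocks, we get

$$F_{\tau_k}(x^{k+1})\le\left(\sqrt{W_k}+\sqrt{10\nu^2\mathcal E_k/\epsilon}\right)^2\le(\mathcal E_k+W_k)/\gamma. \tag{16}$$

For $z\in Q$, relations (11), (5), and (16) give

$$\|x^{k+1}-z\|_D^2\le\|x^k-z\|_D^2-\gamma F_{\tau_k}(x^{k+1}).$$

So the iterates stay in $\Omega$, and choosing $z$ nearest to $x^k$ proves (15). The same inequality shows that all later iterates lie within $2\operatorname{dist}_D(x^k,Q)$ of $x^k$, which proves the convergence statement. The upper bound on $K$ follows from (15) and $\gamma\mu(\tau)\le1/11$.

Now let the effort be constant, and write $F=F_\tau$. If $u$ is the minimizer in $\Phi(y^0)$, then (11) gives

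$$\|y^p-u\|^2\le\|y^0-u\|^2+2\tau f(u)/\epsilon\le2\Phi(y^0)/\epsilon.$$

Hence $\|y^p-y^0\|^2\le6\Phi(y^0)/\epsilon$. Inserting this in the last computation of Lemma 2, we obtain, for every $z$,

$$\|y^p-z\|^2-\|y^0-z\|^2\le-\frac E2+\frac4\epsilon\Phi(z)+2\sqrt{6\Phi(y^0)\Phi(z)/\epsilon}.$$

The last term is at most $\gamma\Phi(y^0)/2+12\Phi(z)/(\epsilon\gamma)$. Summing over the blocks and using (5) and (16) gives

$$\|x^{k+1}-z\|_D^2-\|x^k-z\|_D^2\le\frac\gamma2\bigl(F(x^k)-F(x^{k+1})\bigr)+\frac{136\nu^2}{\epsilon^2}F(z).$$

With $z=x^0$ this telescopes to $\|x^K-x^0\|_D^2\le144\nu^2KF(x^0)/\epsilon^2$. Halving the distance requires $\|x^K-x^0\|_D\ge\operatorname{dist}_D(x^0,Q)/2$. Taking the infimum over $x^0\in\Omega\setminus Q$ proves the lower bound. □

### 3.5. Sweeps that skip equations.

We return to consistent linear systems and allow arbitrary parameters in $[0,2-\epsilon]$. Any finite sequence of steps in a block, with parameters in this range, can then be written as a sequence of sweeps.

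The proof treats the sweep index as a time variable and gives slightly more weight to long time scales. Let $p=2^N$. Let $H_j$ be the orthogonal projection of $\mathbb R^p$ onto the sequences that are constant on the dyadic *cells* of length $2^j$, and let $H_{N+1}=0$. The projections $\Delta_j=H_j-H_{j+1}$ are mutually orthogonal and sum to $I$. For $0\le\delta\le1/200$, put

$$V=\sum_{j=0}^N(1+\delta)^j\Delta_j .$$

A set of *nodes* $Z\subset\{0,\dots,p\}$ defines an orthogonal projection $\Pi_Z$. It replaces a sequence by its mean on each interval $(v,v']$ between consecutive nodes, and by zero elsewhere. The following lemma is proved in Appendix A.

**Lemma 3.** *For every $Z$ we have $\|V\Pi_ZV^{-1}-\Pi_Z\|\le50\delta$. If $g(l)=r(l-1)-r(l)$ for $1\le l\le p$, then*

$$\|V^2\Pi_Zg\|^2\le9\sum_{v\in Z}r(v)^2,\qquad \max_{0\le v\le p}|r(0)-r(v)|^2\le2.1\,p^{1-2\delta}\|Vg\|^2 .$$

Let $\kappa_q$ be the ratio of the largest to the smallest singular value of $A_q$ if its rows are independent, and let $\kappa_q=\infty$ otherwise. Let $w_{k,q,i}$ be the smaller of 1 and the sum of the parameters applied to equation $i$ by block $q$ in iteration $k$.

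**Theorem 3.** *Let* (1) *be consistent, let all parameters lie in $[0,2-\epsilon]$, and let $p_{k,q}\ge1$. Then*

$$\|e^k\|_D^2-\|e^{k+1}\|_D^2\ge\frac{\epsilon}{260\,\omega^2}\sum_q\frac{\sum_{i\in B_q}w_{k,q,i}\langle a^i,e^k\rangle^2}{\|A_q\|^2\;p_{k,q}^{\,1-1/(100\kappa_q)}}.$$

*In particular, if $p_{k,q}\le p$ and $\kappa_q\le\kappa$ for all $q$, and each equation has weight 1 in some block, then*

$$\|e^{k+1}\|_D^2\le\left(1-\frac{\epsilon\,\sigma^2}{260\,\nu^3\,p^{\,1-1/(100\kappa)}}\right)\|e^k\|_D^2. \tag{17}$$

*Proof.* By (13), it suffices to bound $E$ from below in one block. We drop the block index and translate so that $b=0$. Then $E=\|y^0\|^2-\|y^p\|^2$. Adding empty sweeps, we make $p$ a power of 2, which at most doubles it. Put $\delta=1/(200\kappa)$.

Assume first that every nonzero parameter is at least 1. Put $G=AA^T$, $r(l)=Ay^l$, and $g(l)=r(l-1)-r(l)=Gd^l$. We regard $d$ and $g$ as arrays indexed by equation and time. The operator $G$ acts on the first index and $V$ on the second, so they commute.

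Let $Z_i$ contain $l-1$ and $l$ for each sweep $l$ that uses equation $i$. Let $\Pi$ act as $\Pi_{Z_i}$ on the $i$th row of an array. Then $\Pi d=d$. For a used equation, both $|\rho_i^l|$ and $|\rho_i^l-d_i^l|$ are at most $|d_i^l|$. By (7), the restrictions of $r(l-1)$ and $r(l)$ to the equations used in sweep $l$ each have norm at most $\omega\|d^l\|$. Lemma 3 therefore gives

$$\|V^2\Pi g\|^2\le18\,\omega^2\|d\|^2. \tag{18}$$

Put $\xi=Vd$ and $\Theta=V\Pi V^{-1}-\Pi$. Then $(\Pi+\Theta)\xi=\xi$ and $(\Pi+\Theta)G\xi=V\Pi g$. Since $\Pi$ and $V$ are symmetric,

$$\langle\xi,G\xi\rangle=\langle\xi,\Pi G\xi\rangle+\langle\Theta\xi,G\xi\rangle=\langle d,V^2\Pi g\rangle-\langle\xi,\Theta G\xi\rangle+\langle\Theta\xi,G\xi\rangle .$$

If $\kappa=\infty$, then $\Theta=0$. Otherwise $\|\Theta\|\le1/(4\kappa)$ and $\|\xi\|\,\|G\xi\|\le\kappa\langle\xi,G\xi\rangle$. In both cases the last two terms total at most $\langle\xi,G\xi\rangle/2$. By (18), $\langle\xi,G\xi\rangle\le9\omega\|d\|^2$, and so

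$$\|Vg\|^2=\|G\xi\|^2\le9\omega\|A\|^2\|d\|^2 .$$

For each equation that is used at all, compare $r_i(0)$ with the residual at its first node. The last bound of Lemma 3 and the inequality $\|d\|^2\le2E/\epsilon$ give

$$\sum_{i\ \mathrm{used}}r_i(0)^2\le2\omega^2\|d\|^2+4.2\,p^{1-2\delta}\|Vg\|^2\le\frac{80}\epsilon\,\omega^2\|A\|^2p^{1-2\delta}E. \tag{19}$$

For general parameters, replace each $\lambda\in(0,1)$ independently by 1 with probability $\lambda$ and by 0 otherwise. The matrices $L$ are replaced by principal submatrices, so (19) applies to every outcome. Each step is affine in its parameter, so the expected final point is $y^p$. By Jensen's inequality, the expected value of the new $E$ is at most the original $E$. Equation $i$ is used with probability at least $1-\exp(-w_i)\ge0.63\,w_i$.

Take expectations in (19) and allow a factor 2 for the added sweeps. Since $160/0.63<260$, the first assertion follows. Inequality (17) follows from $\omega=\nu$, $\|A_q\|^2\le\nu$, and $\|Ae^k\|\ge\sigma\|e^k\|_D$. □

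## 4. A worst-case problem and discussion.

We now show that the saving in the exponent of (17) has the right order in $\kappa$. The equations of the example are selected by a binary reflected Gray code.

**Theorem 4.** *Let $\kappa\ge3$ and $p=2^N\ge4$. There is a consistent one-block system with independent rows, $\nu\le4$, condition number at most $\kappa$, and $\sigma\ge1/\kappa$, with the following property. For some $e^0\neq0$ and some $p$ sweeps with parameters in $\{0,1\}$, which together use every equation,*

$$\|e^1\|^2\ge\left(1-\frac{\kappa^3}{p^{\,1-6/\kappa}}\right)\|e^0\|^2 .$$

*Proof.* *The system.* Put $\beta=(\kappa-1)/(\kappa+1)\ge1/2$ and $\eta^2=(1-\beta)^2/\beta$. Label the coordinate vectors of $\mathbb R^{3N+1}$ as $u_0,\dots,u_N$ and $u_{j,s}$, where $0\le j<N$ and $s=\pm1$. Take $b=0$, and take as rows the normalizations of

$$\alpha_{j,s}=\eta u_{j,s}+u_j-su_{j+1}.$$

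All these vectors have squared norm $2+\eta^2=\beta+1/\beta$. Their Gram matrix is $\eta^2I+CC^T$, where $C$ consists of the columns belonging to $u_0,\dots,u_N$. These columns are orthogonal and have squared norm at most 4. So the rows are independent, and the squared condition number is at most $1+4/\eta^2=\kappa^2$. Since $\|A\|\ge1$ and $D=I$, we have $\sigma\ge1/\kappa$.

*The sweeps.* In sweep $l$, put $\theta_j=(-1)^{\lfloor(l-1)/2^j\rfloor}$. For $j=0,\dots,N-1$ in turn, use the row $\alpha_{j,s}$ with $s=\theta_j\theta_{j+1}$, and write $v_j=\theta_j\alpha_{j,s}$. In every sweep the Gram matrix of the $v_j$ is tridiagonal, with diagonal $\beta+1/\beta$ and off-diagonal $-1$.

*A comparison path.* The numbers $c_j=\beta^j-\beta^{2N-j}$ satisfy $c_{j-1}+c_{j+1}=(\beta+1/\beta)c_j$ and $c_N=0$. Define

$$z^l=z^{l-1}+\sum_{j=0}^{N-1}c_jv_j .$$

By independence, we can choose $z^0$ in the row space so that each row is orthogonal to $z^{l-1}$ for the first sweep $l$ that uses it.

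During a sweep, the inner product of the path with the used row of level $j$ changes by 0 if $j\ge1$, and by $\theta_0c_{-1}$ if $j=0$. Here $0<c_{-1}\le2$. The inner product with the unused row changes by $\theta_j(c_{j+1}-c_{j-1})$ if $j\ge1$, and by $\theta_0c_1$ if $j=0$.

Over successive stretches of $2^j$ sweeps, $\theta_j$ follows the periodic pattern $+,-,+,-$, while $s$ follows $+,-,-,+$. Thus every row is used. Each gap between two uses of a row consists of two stretches with opposite $\theta_j$, whose changes cancel. At level 0, the sign $\theta_0$ alternates between successive uses of a row. It follows that, at both ends of every sweep,

$$\langle v_j,z\rangle=0\quad(j\ge1),\qquad|\langle v_0,z\rangle|\le2 .$$

Split each sweep of the path into the moves $z'=z+c_jv_j$, in increasing order of $j$. For $j\ge1$ we have $\langle v_j,z\rangle=-c_{j-1}$ and $\langle v_j,z'\rangle=c_{j+1}$. For $j=0$, both inner products are at most 3 in absolute value. Moreover, $9+\sum_{j=0}^Nc_j^2\le9+1/(1-\beta^2)\le4\kappa$. Let $a$ denote the unit row of a move. Since $\|v_j\|^2\ge2$, summing over all moves gives

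$$\sum\langle a,z\rangle^2\le2\kappa p,\qquad\sum\langle a,z'\rangle^2\le2\kappa p. \tag{20}$$

*The actual trajectory.* Start the algorithm at $e^0=z^0$. Let $y\mapsto y'$ be the projection corresponding to the move $z\mapsto z'$. Both moves are parallel to $a$, and $\langle a,y'\rangle=0$. Hence

$$\|y'-z'\|^2=\|y-z\|^2-\langle a,y-z\rangle^2+\langle a,z'\rangle^2 .$$

Summing and using (20) gives $\sum\langle a,y-z\rangle^2\le2\kappa p$. Using (20) again,

$$\|e^0\|^2-\|e^1\|^2=\sum\langle a,y\rangle^2\le8\kappa p .$$

The row $\alpha_{N-1,-1}$ is first used after $p/2$ sweeps, each of which changes its inner product with the path by $-c_{N-2}$. So $\langle\alpha_{N-1,-1},z^0\rangle=pc_{N-2}/2$. Since $1/\beta-\beta\ge4/\kappa$,

$$\|e^0\|^2\ge\frac{p^2}4\beta^{2N}\left(\frac1\beta+\beta\right)\left(\frac1\beta-\beta\right)^2\ge\frac{8p^2\beta^{2N}}{\kappa^2}.$$

The relative decrease is therefore at most $\kappa^3\beta^{-2N}/p$. Convexity of $\log((1+x)/(1-x))$ on $[0,1/3]$ gives $1/\beta\le2^{3/\kappa}$, and so $\beta^{-2N}\le p^{6/\kappa}$. □

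Letting $p\to\infty$ shows that (17) fails with any exponent below $1-6/\kappa$, even if its constant may depend on $\kappa$. For $\kappa>6$, the example also shows that regularity in Theorem 1(a) cannot be replaced by the requirement that each equation be used in each iteration. The relative decrease here tends to zero as $p$ grows, whereas $\mu(1)\ge\sigma^2/(1+\nu)\ge1/(5\kappa^2)$.

## 5. Conclusions and further research.

With regular sweeps on a consistent sparse system, one eigenvalue determines, up to constants, the number of CARP iterations needed to halve the error. It accounts for overlapping blocks and unequal work among processors, and it has a counterpart for convex sets. When equations may be skipped, the worst-case exponent of the slowdown is governed by the condition numbers of the blocks.

Several questions remain. Our lower bounds in Theorems 1 and 2 concern the first halving from the worst starting point, and they do not bound the asymptotic rate. The constants deteriorate as the parameters approach 2, so they do not identify the best overrelaxation. The exact exponent in Theorem 3 is not determined. Finally, changing the blocks during a run changes the norm $\|\cdot\|_D$ and is not covered by our proofs.

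## Appendix A. Proof of Lemma 3.

Write $\Pi=\Pi_Z$. The first two bounds are trivial for $Z=\emptyset$, so assume $Z\ne\emptyset$. The nodes divide $\{1,\dots,p\}$ into inner *pieces* $(v,v']$ and at most two outer pieces.

*The first bound.* We claim that

$$\|\Delta_j\Pi\Delta_k\|^2\le8\cdot2^{-|j-k|}\qquad(j\ne k). \tag{21}$$

By symmetry, assume $j<k$. Let $f=\Delta_kf$. Then $f$ has a constant value $f_C$ on each *coarse* cell $C$ of length $2^k$.

Call a piece *exceptional* if it is outer or is not contained in one coarse cell. Then $f-\Pi f$ vanishes outside the exceptional pieces. An exceptional piece contains an endpoint of every coarse cell that it meets, so each coarse cell meets at most two of them.

For an exceptional piece $P$, let $S_P$ be the sum of $f_C^2$ over the coarse cells that meet it. The value of $\Pi f$ on $P$ is either zero or an average of these $f_C$. Hence

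$$|f-\Pi f|^2\le2S_P\ \text{ on }P,\qquad\sum_PS_P\le2^{1-k}\|f\|^2 .$$

The vector $(I-H_{j+1})\bigl((f-\Pi f)1_P\bigr)$ is supported on at most two cells of length $2^{j+1}$. On each it is a multiple of a centered indicator, with squared norm at most $2S_P\cdot2^{j+1}/4=2^jS_P$. Each such cell meets at most two exceptional pieces. Since $\Delta_jf=0$,

$$\|\Delta_j\Pi f\|^2\le\|(I-H_{j+1})(f-\Pi f)\|^2\le2\sum_P2^{j+1}S_P\le8\cdot2^{j-k}\|f\|^2 ,$$

which proves (21).

Now $V\Pi V^{-1}-\Pi=\sum_{j\ne k}\bigl((1+\delta)^{j-k}-1\bigr)\Delta_j\Pi\Delta_k$. For fixed $j-k$, the terms act on mutually orthogonal subspaces and have mutually orthogonal ranges. With $x=2^{-1/2}$ and $\delta\le1/200$, we get

$$\|V\Pi V^{-1}-\Pi\|\le2\sqrt8\sum_{i\ge1}\bigl((1+\delta)^i-1\bigr)x^i=\frac{4\delta}{(1-x)(1-(1+\delta)x)}\le50\delta .$$

*The second bound.* Let $\tilde r=\sum_{v\in Z}r(v)\phi_v$ be the piecewise linear interpolant of $r$ at the nodes, extended by constants. Then $(\Pi g)(l)=\tilde r(l-1)-\tilde r(l)$.

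The functions $\phi_v$ are nonnegative, sum to 1, and have total variation at most 2. The matrix of their increments over the cells of length $2^j$ therefore has absolute row and column sums at most 2, and hence norm at most 2. It follows that $\|H_j\Pi g\|^2\le4\cdot2^{-j}\sum_{v\in Z}r(v)^2$. Since $\|\Delta_j\Pi g\|\le\|H_j\Pi g\|$,

$$\|V^2\Pi g\|^2\le4\sum_{j\ge0}\left(\frac{(1+\delta)^4}2\right)^j\sum_{v\in Z}r(v)^2\le9\sum_{v\in Z}r(v)^2 .$$

*The third bound.* We have $r(0)-r(v)=\langle Vg,V^{-1}1_{(0,v]}\rangle$. Also $\|\Delta_j1_{(0,v]}\|^2\le2^j$. This is clear for $j=N$. For $j<N$ it holds because the indicator is nonconstant on at most one cell of length $2^{j+1}$. Using $1+\delta\ge2^\delta$, we obtain

$$\|V^{-1}1_{(0,v]}\|^2\le\sum_{j=0}^N\left(\frac2{(1+\delta)^2}\right)^j\le2.1\left(\frac2{(1+\delta)^2}\right)^N\le2.1\,p^{1-2\delta}.$$

Cauchy–Schwarz completes the proof. □
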